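# Universal QA-Calibration: The Label Complexity of Calibrating for All Smooth Groupings at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

QA-calibration asks that a language model's confidence be calibrated within each group of one fixed partition of question-and-answer (QA) pairs. Different users, however, group pairs differently. We determine how many i.i.d. binary labels are needed to calibrate for all *smooth* groupings at once. These are the soft groupings, with any number of groups, that are Lipschitz in total variation for a given metric. Confidence scores may be randomized. For every totally bounded metric space, a two-scale covering number characterizes the worst-case answer, up to logarithmic factors in the error and the sample size. On the $d$-dimensional cube, expected error $\epsilon$ costs $\Theta(\epsilon^{-5/2})$ labels for $d=1$, $\Theta(\epsilon^{-8/3})$ for $d=2$, and $\Theta(\epsilon^{-d})$ for each $d\ge3$. Binning on a single partition needs $\Omega(\epsilon^{-d-2})$. Our minimax lower bounds hold for one grouping known in advance, so serving all smooth groupings costs essentially no more than serving the hardest one. The upper bounds come from a posthoc scheme that moves up a hierarchy of partitions and creates at most two new confidence values per cell.

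## 1 Introduction

A confidence score that is calibrated on average can mislead a user who asks about only one topic. Manggala et al. (2025) address this with *QA-calibration*. They fix a partition $\beta$ of the QA pairs, such as a kd-tree on text embeddings, and apply histogram binning within each cell. They point out that the value of the resulting guarantee to a user depends on choosing $\beta$, and its depth, correctly.

No single choice suits all users. A coarse partition hides distinctions that some users care about, and a fine one leaves few labels per cell. A user's own groups may also cut across the cells. We therefore keep only the metric that says which QA pairs are similar, and ask:

*How many labels does it take to be calibrated for every grouping that respects this metric?*

This is an instance of swap multicalibration against an infinite-dimensional class. General methods for that problem solve a separate learning problem for each of about $1/\epsilon$ confidence values, and for some classes the resulting factor $1/\epsilon$ is necessary (Okoroafor, 2026). We show that for smooth groupings of a cube it is not. From dimension three on, calibrating for all of them takes $\Theta(\epsilon^{-d})$ labels. This is the classical sample size for estimating just the means of all Lipschitz functions (Dudley, 1969).

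**Table 1.** Exponent of $1/\epsilon$ in the number of labels on $[0,1]^d$.

| Method | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Binning on one partition (lower bound, Section 5) | $3$ | $4$ | $d+2$ |
| General reductions (upper bound up to logarithms, Section 4) | $3$ | $3$ | $d+1$ |
| This paper (matching upper and lower bounds) | $5/2$ | $8/3$ | $d$ |

**Our Contributions:**

1. We characterize the label complexity in every totally bounded metric space, up to logarithmic factors in the error and the sample size (Theorem 1).

2. For spaces made of $K$ separated regions of dimension $d$, we obtain the complexity $\Theta(K\epsilon^{-\max\{d,\,3-1/(d+1)\}})$. There is a phase transition at $d=1+\sqrt3$, and only there do our bounds differ by logarithms (Theorem 2).

3. We give two posthoc schemes. The first is deterministic and is optimal for $d>3$. The second is randomized and attains all the upper bounds above. On a cube with a bounded density, one more logarithmic factor lets it cover all *hard* partitions of bounded boundary size (Theorem 3).

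## 2 Defining Universal QA-calibration

### 2.1 Notation

A point $x\in\mathcal X$ consists of a question, an answer and the elicited confidence $h(x)$. The label $Y\in\{0,1\}$ records whether the answer is correct. The calibration data are $n$ independent copies of $(X,Y)\sim P$, where $P$ is arbitrary.

We are given a totally bounded pseudometric $D$ on $\mathcal X$, for example the distance between embeddings divided by a bandwidth. Balls are closed and assumed measurable. We write $N(r)$ for the least number of balls of radius $r$ that cover $\mathcal X$.

A *confidence function* $f$ is a possibly randomized map from $\mathcal X$ to $[0,1]$, and we also write $f$ for $f(X)$. For a group variable $U$, the QA-calibration error of Manggala et al. (2025) is
$$
\mathrm{CE}(f;U)=\mathbb E\big|\mathbb E[Y\mid f,U]-f\big|=\sup_{|\psi|\le1}\mathbb E[\psi(f,U)(Y-f)].\tag{1}
$$

### 2.2 All Smooth Groupings Instead of One

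**Example 1.** Four equally likely pairs $x_1,\dots,x_4$ are correct with probabilities $0.6,\,1,\,1,\,0.6$. The constant score $0.8$ is perfectly QA-calibrated for the groups $\{x_1,x_2\},\{x_3,x_4\}$. A user with groups $\{x_2,x_3\},\{x_1,x_4\}$ sees error $0.2$.

**Definition 1 (Smooth grouping).** A *grouping* assigns to each $x$ a distribution $u_x$ over group labels. Given $X$, the label $U\sim u_X$ is drawn independently of $Y$ and of the coins of $f$. The grouping is *smooth* if $\mathrm{TV}(u_x,u_{x'})\le D(x,x')$ for all $x,x'$.

The number of groups is unrestricted. Examples include Lipschitz soft topic models, Lipschitz kernel neighborhoods, and hard partitions whose groups are at distance at least $1$.

**Definition 2 (Universal QA-calibration error).** Let $\mathrm{UCE}(f)=\sup_U\mathrm{CE}(f;U)$, where the supremum is over all smooth groupings. The *label complexity* $n^*(\epsilon)$ is the least $n$ for which some learner achieves $\mathbb E\,\mathrm{UCE}(f)\le\epsilon$ for every $P$.

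Our upper bounds also control the swap multicalibration error against bounded Lipschitz functions,
$$
\mathrm{SE}(f)=\sup\Big\{\mathbb E[\Phi(f,X)(Y-f)]:\ |\Phi|\le1,\ |\Phi(v,x)-\Phi(v,x')|\le2D(x,x')\Big\}.
$$
Taking $\Phi(v,x)=\mathbb E[\psi(v,U)\mid X=x]$ in (1) shows that $\mathrm{UCE}\le\mathrm{SE}$.

The guarantee has a direct meaning for selective answering. Suppose a user gains $Y-\tau$ by accepting an answer. For every acceptance rule $a(f,U)\in[0,1]$,
$$
\mathbb E\big[(a-\mathbf 1\{f\ge\tau\})(Y-\tau)\big]\le\mathbb E\big[(a-\mathbf 1\{f\ge\tau\})(Y-f)\big]\le\mathrm{CE}(f;U).\tag{2}
$$
So every user with a smooth grouping loses at most $\mathrm{UCE}(f)$ by simply thresholding $f$.

### 2.3 Generalizing QA-calibration via the Choice of Metric

For $D(x,x')=\mathbf 1\{\beta(x)\ne\beta(x')\}$, the smooth groupings are the randomized functions of $\beta$. Then $\mathrm{UCE}(f)=\mathrm{CE}(f;\beta)$, and we recover QA-calibration.

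If the elicited score takes $B$ values, we may replace $D$ by $\max\{D,\mathbf 1\{h(x)\neq h(x')\}\}$. This splits the space into $B$ separated parts. The grouping $(U,h)$ is then smooth whenever $U$ was smooth for $D$. By (2), $f$ also competes with every rule based on the original score.

The following quantity will govern the label complexity.

**Definition 3 (Two-scale covering).** For $r\le R$ and $L\ge1$, let $N(r,R,L)$ be the least cost of covering $\mathcal X$ when a ball of radius $r$ costs $1$ and a ball of radius $R$ costs $L$. Define
$$
\mathfrak C(\epsilon)=\sup_{\epsilon\le r\le R\le1}\ (R/\epsilon)^2\,N(r,R,r/\epsilon).
$$

Informally, a region of radius $r$ needs a confidence value that is accurate to $\epsilon/r$. Small regions within one large ball can share values, so that ball needs only about $r/\epsilon$ of them. Calibrating one value at scale $R$ takes about $(R/\epsilon)^2$ labels.

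## 3 Achieving Posthoc Universal QA-calibration

Both schemes take a *hierarchy* of finite partitions $\beta_0,\dots,\beta_T$, each refining the previous one. We view its cells as the nodes of a forest. Each depth $t$ has its own batch of $n_t$ labeled points. It also has a grid $\Gamma_t$, consisting of the midpoints of $G_t$ equal subintervals of $[0,1]$.

**Algorithm 1 (Cascade).**

1. On each leaf, let $W$ be the label mean in batch $T$, or $1/2$ if the leaf has no data. Let $f_T$ be $W$ rounded to the nearest point of $\Gamma_T$.
2. For $t=T-1,\dots,0$, evaluate $f_{t+1}$ on batch $t$ with fresh coins. For each cell $Z\in\beta_t$:
   - Let $\mathcal V(Z)$ be the set of values that $f_{t+1}$ can take on $Z$. Each $v\in\mathcal V(Z)$ defines a *bin* $\{X\in Z,\ f_{t+1}=v\}$.
   - On each bin with data, let $V$ be its label mean, and generate $W$ from $V$ as in Section 3.1 or 3.2. On a bin without data, set $W=v$.
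   - Obtain $f_t$ by rounding $W$ as in the same section.
3. Return $f=f_0$.

At test time, a point starts at its leaf and passes through the stored maps of its ancestors. We write $J_t$ for a deterministic upper bound on the number of bins at depth $t$. Each leaf counts as one bin, so $J_T=|\beta_T|$.

### 3.1 Approach 1: Cascaded QA Binning

Set $W=V$ and round every value to $\Gamma_t$. This applies QA binning to its own output, one depth at a time. The result is deterministic, and for $t<T$ we can take
$$
J_t=|\beta_t|\,G_{t+1}.\tag{3}
$$

### 3.2 Approach 2: Cascaded QA Remixing

Approach 1 may use the whole grid in every cell, and each value costs labels at the next depth. The next lemma lets us restore calibration while reusing the existing values.

**Lemma 1 (Remixing).** *Let $V\in[0,1]$ be finitely supported, and let $\mathcal V\subset[0,1]$ be finite and nonempty. There is a randomized function $W$ of $V$ that takes at most two values outside $\mathcal V$ and satisfies*
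$$
\mathbb E[V\mid W]=W,\qquad \mathbb E|W-V|\le4\,\mathbb E\,\mathrm{dist}(V,\mathcal V).
$$

In cell $Z$, apply Lemma 1 to the empirical distribution of $V$ and the set $\mathcal V(Z)$. Round only the new values to $\Gamma_t$.

Let $k_s(Z)$ be the number of depth-$s$ cells inside $Z$. Each of them creates at most two values, both in $\Gamma_s$. Hence for $t<T$,
$$
|\mathcal V(Z)|\le\sum_{s>t}\min\{2k_s(Z),G_s\},\qquad J_t=\sum_{s>t}\sum_{Z\in\beta_t}\min\{2k_s(Z),G_s\}.\tag{4}
$$

### 3.3 Distribution-Free Analysis of the Two Cascades

For $Z\in\beta_t$, let $\sigma(Z)$ be the sum, over the bins in $Z$ and the two labels, of the absolute differences between empirical and true probabilities. Empirical probabilities are relative to all of batch $t$. Put
$$
\xi(Z)=\sigma(Z)+\frac{P(X\in Z)}{2G_t}.
$$
A *pruning* is a partition of $\mathcal X$ into nodes of the hierarchy.

**Lemma 2 (All prunings at once).** *For either approach, every realization of the data and every pruning $\mathcal P$,*
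$$
\mathrm{CE}(f;\mathcal P)\le11\sum_Z\xi(Z),
$$
*where $Z$ ranges over the members of $\mathcal P$ and their ancestors.*

Estimation errors below the pruning do not appear. We can therefore use leaves with very few labels without harming a user whose groups are coarse. This leads to our main result.

**Theorem 1 (Every metric space).** *There are absolute constants $c,C>0$ such that for every totally bounded $(\mathcal X,D)$ and $\epsilon\in(0,1]$, with $\ell=\log_2(2/\epsilon)$,*
$$
n^*(C\ell\epsilon)\le C\ell^3\,\mathfrak C(\epsilon)\qquad\text{and}\qquad n^*(\epsilon/256)\ge c\,\ell^{-2}\,\mathfrak C(\epsilon).
$$

When covering numbers grow polynomially, the logarithms can be removed at all but one value of the dimension. Define
$$
p(d)=\max\Big\{d,\ 3-\frac1{d+1}\Big\}.
$$
The two terms agree at $d=1+\sqrt3$.

**Theorem 2 (Exact rates).** *Let $d>0$, $A\ge1$ and $0<\epsilon\le1/512$, and let $K\ge1$ be an integer. The constants below depend only on $d$ and $A$.*

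*(a) Suppose $N(r)\le AKr^{-d}$ for all $r\in(0,1]$. If $d\ne1+\sqrt3$, then $n^*(\epsilon)\le CK\epsilon^{-p(d)}$. If $d=1+\sqrt3$, this holds with an additional factor $\log^{d+1}(1/\epsilon)$. For $d>3$, the deterministic Approach 1 attains the bound.*

*(b) Suppose $\mathcal X$ contains $K$ regions at mutual distance at least $1$. Suppose also that for every $r\in(0,1]$, each region contains at least $r^{-d}/A$ points at mutual distance at least $r$. Then $n^*(\epsilon)\ge cK\epsilon^{-p(d)}$.*

In both theorems, Approach 2 attains the upper bounds, even for $\mathrm{SE}$. The lower bounds hold even when the learner knows the law of $X$ and must serve only one known smooth grouping.

Both hypotheses of Theorem 2 hold for a Euclidean cube of side $\lambda\ge1$, with $K\asymp\lambda^d$. For $\alpha\in(0,1]$, the metric $\|x-x'\|^\alpha$ on $[0,1]^k$ gives Hölder groupings, with $d=k/\alpha$. With enough unlabeled data, the hypothesis in (a) is needed only on the unknown support of $X$ (Appendix A.5).

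The same scheme handles hard partitions. Call a cube *split* by a partition if it meets more than one group. Let $\mathcal B_A$ consist of the measurable partitions of $[0,1)^d$ that split at most $A8^{t(d-1)}$ of the half-open grid cubes of side $8^{-t}$, for every $t\ge0$. This is a bound on boundary size. It admits curved boundaries and every kd-tree with at most $A+1$ leaves.

**Theorem 3 (Hard partitions).** *Let $d\ge1$ be an integer, $A\ge1$ and $0<\epsilon\le1/512$. If $X\in[0,1)^d$ has density at most $A$, Approach 2 achieves*
$$
\mathbb E\sup_{\beta\in\mathcal B_A}\mathrm{CE}(f;\beta)\le\epsilon
$$
*with $C\epsilon^{-p(d)}\log(1/\epsilon)$ labels. Every learner with this guarantee needs $c\epsilon^{-d}$ labels, so for $d\ge3$ the bound is optimal up to the logarithm. The constants depend only on $d$ and $A$.*

The proofs are in Appendix A.

## 4 Related Work

**Calibration for Language Models.** Manggala et al. (2025) build on histogram binning (Zadrozny and Elkan, 2001; Gupta and Ramdas, 2021). Their guarantee holds for every bin of one partition, whereas ours bounds the mean error (1) for many groupings. Detommaso et al. (2024) apply multicalibration to language model scores. Luo et al. (2022) study calibration in kernel neighborhoods of a feature space.

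**Sample Complexity of Multicalibration.** Multicalibration is due to Hébert-Johnson et al. (2018), and its swap version to Gopalan et al. (2023). Collina et al. (2026) prove that $\tilde\Theta(\epsilon^{-3})$ samples are necessary and sufficient in the worst case over polynomially many groups. They ask for results in terms of the structure of the family. Noarov and Roth (2026) attain the same rate deterministically. Okoroafor (2026) constructs classes of VC dimension $k$ for which swap multicalibration needs $\Omega(k/\epsilon^3)$ samples. Gibbs and Tibshirani (2025) prove an $\Omega(\epsilon^{-5/2})$ bound for deterministic calibrated multiaccuracy.

**Reductions to Learning.** Swap multicalibration reduces to online learning (Garg et al., 2024; Hu et al., 2025; Farina and Perdomo, 2026). With one learner for each of $B$ confidence values, the error is about $1/B$ plus the learning error from $n/B$ samples. For Lipschitz functions on $[0,1]^d$, this is $1/B+(B/n)^{1/\max\{d,2\}}$ up to logarithms. The second row of Table 1 is our own optimization of this expression. We know of no earlier tight bound for this class.

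**Borrowed Techniques.** Replacing a forecast by the label mean of its level set is standard, and underlies calibeating (Foster and Hart, 2023). Merging mass at its barycenter is a *fusion* in the sense of Elton and Hill (1992). Decomposing a Lipschitz function along nested partitions is the chaining argument of Dudley (1969); see also Weed and Bach (2019). Our lower bound adapts the perturbed staircase of Collina et al. (2026). It also uses Assouad's method (Tsybakov, 2009) and ball growing (Awerbuch, 1985).

## 5 Comparison with Binning on One Partition

Tuning the partition cannot replace the cascade.

**Proposition 1.** *Assume the hypothesis of Theorem 2(b). Consider a learner that fixes a partition $\beta$, possibly using the law of $X$, and predicts the label mean on each cell that has data. If $\mathbb E\,\mathrm{UCE}(f)\le\epsilon$ for every $P$, then $n\ge cK\epsilon^{-d-2}$.*

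The proof is in Appendix B. A user with fine groups forces the cells to be small. A user with one group then forces the means of those small cells to be accurate to $\epsilon$. For $d\ge3$, our schemes save the entire resulting factor $\epsilon^{-2}$.

## 6 Conclusions

Given a metric on QA pairs, one confidence function can serve all smooth groupings, at essentially the label cost of the hardest single one. Pooling from fine cells to coarse cells removes the need to pick one depth, and it improves the exponent of the label complexity.

**Limitations.** The results are worst-case over distributions and assume true labels. They concern mean error rather than error in every bin. The cost is exponential in the dimension, which our lower bounds show to be unavoidable for this guarantee. Approach 2 randomizes its output, and we do not settle the deterministic complexity for $d\le3$. We report no experiments.

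## A Additional Details for Section 3

### A.1 Proof of Lemma 1

View the law of $V$ as finitely many packets of mass on the line. We repeatedly take portions of packets, selected by independent coins, and merge them into a packet at their barycenter. The location of a packet therefore always equals the conditional mean of $V$ in it.

Let $W$ be the final location. Then $\mathbb E[V\mid W]=W$. Moreover, $\mathbb E|W-V|$ is at most the total *cost*, meaning mass times distance moved, summed over the merges. Write $\delta=\mathbb E\,\mathrm{dist}(V,\mathcal V)$.

*Step 1.* Assign each atom to a nearest point of $\mathcal V$. Merge the mass assigned to $v$ into a *raw* packet with target $v$ and location $\mu_v$. Define its *charge* as its mass times $|\mu_v-v|$. The total charge is at most $\delta$ by Jensen's inequality, so this step costs at most $2\delta$. For $v<v'$ in $\mathcal V$, the nearest-point rule gives $\mu_{v'}>v$ and $\mu_v<v'$, whenever these packets exist.

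*Step 2.* Visit the raw packets with $\mu_v<v$ in increasing order of $v$. Suppose the current packet has mass and some packet, raw or not, lies strictly to the right of $v$. Merge portions of the two in the ratio that puts their barycenter at $v$, taking enough to exhaust one of them. The new packet is not raw. Repeat while possible.

This terminates, because each merge exhausts a packet and creates none to the right of $v$. Each merge costs exactly twice the charge removed from the current packet, and no charge ever increases.

If the current packet survives, no mass remains to the right of $v$. By Step 1, no raw packet with a larger target remains either. So at most one raw packet survives to the left of its target.

*Step 3.* Treat the raw packets with $\mu_v>v$ symmetrically. At most one of them survives, and no raw packet is created.

All packets except at most two now lie in $\mathcal V$. Steps 2 and 3 together cost at most twice the initial charge, so the total cost is at most $4\delta$. ∎

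### A.2 Proof of Lemma 2

Fix the data. For $Z\in\beta_t$, write $\mathbf 1_Z=\mathbf 1\{X\in Z\}$ and define
$$
e(Z)=\sup_{|\psi|\le1}\mathbb E[\mathbf 1_Z\psi(f_t)(Y-f_t)],\qquad m(Z)=\mathbb E\big[\mathbf 1_Z|f_t-f_{t+1}|\big],
$$
the latter only for $t<T$.

Let $\hat{\mathbb E}$ denote expectation when the bin and label are drawn from the empirical law of batch $t$ and the stored map is then applied. Consider any function of the bin, the label and $W$ that is bounded by $1$ and vanishes outside $Z$. Its expectations under $\mathbb E$ and $\hat{\mathbb E}$ differ by at most $\sigma(Z)$, because the map from bins to $W$ is the same in both.

*Calibration at one node.* On $Z$, both approaches satisfy $\hat{\mathbb E}[Y\mid W]=W$. Also, $f_t$ is a function of $W$ there, and $|f_t-W|\le1/(2G_t)$. Thus $\hat{\mathbb E}[\mathbf 1_Z\psi(f_t)(Y-W)]=0$, which gives
$$
e(Z)\le\xi(Z).\tag{5}
$$

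*Movement at one node.* Let $t<T$. Since $f_{t+1}\in\mathcal V(Z)$ on $Z$, Lemma 1 gives
$$
\hat{\mathbb E}\big[\mathbf 1_Z|W-f_{t+1}|\big]\le5\,\hat{\mathbb E}\big[\mathbf 1_Z|V-f_{t+1}|\big].
$$
For Approach 1 this holds trivially. With $Z'$ ranging over the children of $Z$,
$$
\hat{\mathbb E}\big[\mathbf 1_Z|V-f_{t+1}|\big]=\sup_{|\psi|\le1}\hat{\mathbb E}[\mathbf 1_Z\psi(f_{t+1})(Y-f_{t+1})]\le\sigma(Z)+\sum_{Z'}e(Z').
$$
Passing back to $\mathbb E$, accounting for rounding and using (5), we obtain
$$
m(Z)\le6\xi(Z)+5\sum_{Z'}\xi(Z').\tag{6}
$$

*Combining nodes.* Let $Z\in\mathcal P$ have depth $t$. All points of $Z$ have the same ancestors. So on $Z$, the output $f_0$ is generated from $f_t$ by coins that are independent of $(X,Y,f_t)$. Averaging over these coins gives $\mathbb E[\mathbf 1_Z\psi(f_0)(Y-f_t)]\le e(Z)$. Therefore
$$
\mathbb E[\mathbf 1_Z\psi(f_0)(Y-f_0)]\le e(Z)+\sum_{s<t}\mathbb E\big[\mathbf 1_Z|f_s-f_{s+1}|\big].
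$$
Summing over $Z\in\mathcal P$ bounds $\mathrm{CE}(f;\mathcal P)$ by the sum of $e$ over members plus the sum of $m$ over strict ancestors. Every child of a strict ancestor is a member or a strict ancestor. By (5) and (6), each $\xi(Z)$ receives a coefficient of at most $11$. ∎

### A.3 From Prunings to Smooth Groupings

From now on, let $r_t=8^{-t}$.

**Lemma 3.** *Suppose the cells of $\beta_t$ have diameter at most $16r_t$ for every $t$. Then, for an absolute constant $C$,*
$$
\mathbb E\,\mathrm{SE}(f)\le C\Big(r_T+\sum_{t=0}^Tr_t\Big(\frac1{G_t}+\sqrt{\frac{J_t}{n_t}}\Big)\Big).\tag{7}
$$

*Proof.* Choose a point in each cell, and let $X_t$ be the point chosen in the depth-$t$ cell of $X$. For $\Phi$ as in the definition of $\mathrm{SE}$, write
$$
\Phi(f,X)=\Phi(f,X_0)+\sum_{t=1}^T\big(\Phi(f,X_t)-\Phi(f,X_{t-1})\big)+\big(\Phi(f,X)-\Phi(f,X_T)\big).
$$
The $t$-th summand is a function of $(f,\beta_t)$ bounded by $32r_{t-1}$. The last term is bounded by $32r_T$. Hence
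$$
\mathrm{SE}(f)\le32r_T+256\sum_{t=0}^Tr_t\,\mathrm{CE}(f;\beta_t).
$$
Lemma 2 gives $\mathrm{CE}(f;\beta_t)\le11\sum_{s\le t}\sum_{Z\in\beta_s}\xi(Z)$.

Given the deeper batches, batch $s$ provides $n_s$ i.i.d. draws from a law on at most $2J_s$ bin–label pairs. By Cauchy–Schwarz, $\mathbb E\sum_{Z\in\beta_s}\sigma(Z)\le\sqrt{2J_s/n_s}$. Exchanging the sums over $s$ and $t$ proves (7). ∎

### A.4 Upper Bound in Theorem 1

An arbitrary hierarchy may scatter a dense region over many cells, which makes (4) large. The next construction prevents this. Put
$$
T=\lfloor\log_8(1/\epsilon)\rfloor,\qquad L_s=r_s/\epsilon,\qquad M_t=\mathfrak C(\epsilon)(\epsilon/r_t)^2 .
$$

**Lemma 4.** *There is a hierarchy $\beta_0,\dots,\beta_T$ such that:*

1. *the cells of $\beta_t$ have diameter at most $16r_t$;*
2. *$|\beta_t|\le N(r_t)$;*
3. *$\sum_{Z\in\beta_t}\min\{k_s(Z),L_s\}\le TM_t$ for all $t<s\le T$.*

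*Proof.* For $t<s$, fix an optimal cover for $N(r_s,r_t,L_s)$ and call it the $(t,s)$-cover. If it has $a_{t,s}$ small balls and $b_{t,s}$ large balls, then $a_{t,s}+L_sb_{t,s}\le M_t$.

Each cell will contain a representative, and the representatives at depth $t$ will be more than $2r_t$ apart. This implies property 2. At depth $T$, take a maximal set of points with this separation and use its Voronoi cells. Their diameters are at most $4r_T$.

Given $\beta_{t+1}$, form $\beta_t$ in two steps.

- List the large balls of the $(t,t+1)$-cover, then those of the $(t,t+2)$-cover, and so on. Bundle the cells of $\beta_{t+1}$ according to the first listed ball they meet. A cell that meets none forms its own bundle. Each bundle has diameter at most $2r_t+32r_{t+1}=6r_t$.
- Choose one point in each bundle. Among these, select a maximal subset with distances greater than $2r_t$. Merge each unselected bundle into a selected one whose point is within $2r_t$ of its own.

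The selected points are the new representatives. Each new cell lies within $8r_t$ of its representative, which proves property 1.

Merging can only decrease the sum in property 3, so it suffices to bound the sum over bundles. The bundles attached to balls from the covers $(t,t+1),\dots,(t,s)$ contribute at most
$$
L_s\sum_{s'=t+1}^sb_{t,s'}\le\sum_{s'=t+1}^sL_{s'}b_{t,s'}.
$$
All other bundles avoid the large balls of the $(t,s)$-cover. Their depth-$s$ representatives therefore lie in its small balls, at most one per ball. They contribute at most $a_{t,s}$. The total is at most $(s-t)M_t\le TM_t$. ∎

Run Approach 2 on this hierarchy with $G_s=\lceil L_s\rceil\le2L_s$ and $n_t=\lceil(T+1)^2\mathfrak C(\epsilon)\rceil$. For $t<T$, (4) and Lemma 4 give $J_t\le2T^2M_t$. Also $J_T\le N(r_T)=N(r_T,r_T,L_T)\le M_T$.

Each summand in (7) is therefore at most $3\epsilon$, and $r_T<8\epsilon$. The expected error is $O(\ell\epsilon)$, using $O(\ell^3\mathfrak C(\epsilon))$ labels. ∎

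### A.5 Proof of Theorem 2(a)

Fix $T$ and take a hierarchy with properties 1 and 2 of Lemma 4. Then $|\beta_t|\le AK8^{dt}$.

*Approach 2.* Define
$$
s_t=\frac{T+dt}{d+1},\qquad \varphi(t)=ds_t+2(T-t).
$$
The function $\varphi$ is affine with slope $\theta=(d^2-2d-2)/(d+1)$. Its endpoint values are $\varphi(0)=(3-\frac1{d+1})T$ and $\varphi(T)=dT$. Choose $t^*\in\{0,T\}$ maximizing $\varphi$, so that
$$
\varphi(t)=p(d)T-|\theta|\,|t-t^*|.
$$
Put $s^*=s_{t^*}$ and $\kappa=\frac14\min\{1,d,|\theta|\}$. Choose
$$
G_s=\big\lceil8^{T-s+\kappa|s-s^*|}\big\rceil,\qquad n_t=\big\lceil K8^{\varphi(t)+3\kappa|t-t^*|}\big\rceil .
$$

By (4), for every $t\le T$ we have $J_t\le AK8^{dt}j_t$, where
$$
j_t=\sum_{s=t}^T\min\{2\cdot8^{d(s-t)},G_s\}.
$$
The definition of $s_t$ gives
$$
\min\{8^{ds},8^{dt+T-s}\}\le8^{ds_t-\min\{1,d\}|s-s_t|},\qquad |s-s^*|\le|s-s_t|+|t-t^*|.
$$
Summing a geometric series yields $8^{dt}j_t\le C8^{ds_t+\kappa|t-t^*|}$. Consequently,
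$$
r_t\sqrt{K8^{dt}j_t/n_t}\le C8^{-T-\kappa|t-t^*|},\qquad r_t/G_t\le8^{-T-\kappa|t-s^*|}.\tag{8}
$$

If $d\ne1+\sqrt3$, then $0<3\kappa<|\theta|$. By (7) and (8), the expected error is at most $C8^{-T}$, and $\sum_tn_t\le CK8^{p(d)T}$. If $d=1+\sqrt3$, then $\kappa=\theta=0$, and both bounds gain a factor $T+1$. In each case, take the least $T$ for which the error bound is at most $\epsilon$.

*Approach 1, for $d>3$.* Put $\kappa=(d-3)/6$ and choose
$$
G_t=\big\lceil8^{(1+\kappa)(T-t)}\big\rceil,\qquad n_t=\big\lceil K8^{dt+3(1+\kappa)(T-t)}\big\rceil .
$$
By (3), the $t$-th summand in (7) is at most $C8^{-T-\kappa(T-t)}$. Since $3(1+\kappa)<d$, we have $\sum_tn_t\le CK8^{dT}$. Choose $T$ as before. ∎

*Unknown support.* Suppose the covering bound, with known $A,K,d$, holds only on an unknown set that contains $X$ almost surely. Draw $m\ge AK\epsilon^{-d-1}$ unlabeled points. Let $\pi(x)$ be the nearest of them to $x$, and calibrate $(\pi(X),Y)$ on this finite space. Separation of the representatives still gives $|\beta_t|\le AK8^{dt}$.

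Replacing $\pi(X)$ by $X$ adds at most $2\,\mathbb E\min\{1,D(X,\pi(X))\}$ to $\mathrm{SE}$. Partition the support into at most $AK\epsilon^{-d}$ sets of diameter at most $2\epsilon$, with masses $w_i$. Then
$$
\mathbb P\big(D(X,\pi(X))>2\epsilon\big)\le\sum_iw_i(1-w_i)^m\le AK\epsilon^{-d}/m\le\epsilon .
$$
So the expected error grows by at most $6\epsilon$.

### A.6 Lower Bounds in Theorems 1 and 2

Let $S_1,S_2,\dots$ be finitely many sets at mutual distance at least $r$, where $r\le1$. Their *revealing grouping* outputs index $i$ with probability $(r/2-D(x,S_i))_+$ and otherwise outputs a blank.

This grouping is smooth. At each point at most one index has positive probability. So the total variation distance between $u_x$ and $u_{x'}$ is the largest change in the probability of an index, and each such probability is $1$-Lipschitz.

**Lemma 5.** *Let $0<r\le R\le1$, and let $L\ge1$ be an integer. Let $S$ be a finite set of points at mutual distance at least $r$. Suppose $S$ is divided into clusters of size at most $L$, at mutual distance at least $R$. Then for $0<\delta\le r/(256L)$,*
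$$
n^*(\delta)\ge\frac{|S|R^2}{5000\,\delta^2}.
$$
*This holds with $X$ uniform on $S$ and one fixed smooth grouping.*

*Proof.* Let $U$ be the equal mixture, with disjoint labels, of two revealing groupings: that of the points at scale $r$, and that of the clusters at scale $R$. Write $\eta(x)=\mathbb E[Y\mid X=x]$, and let $Q(x)$ be the cluster of $x$. On $S$, the grouping reveals $X$ with probability $r/4$ and $Q(X)$ with probability $R/4$. Therefore
$$
\mathrm{CE}(f;U)\ge\frac r4\,\mathbb E|f-\eta(X)|+\frac R4\,\mathrm{CE}(f;Q).\tag{9}
$$

*Hard distributions.* Split $[1/4,3/4)$ into $L$ equal half-open intervals. Within each cluster, assign distinct intervals $I_x$ to the points, and let $\mu_x$ be the midpoint of $I_x$. Put $\gamma=16\delta/R\le1/(16L)$. For $\omega\in\{-1,1\}^S$, set $\eta(x)=\mu_x+\gamma\omega_x$.

Every value outside $I_x$ is at distance at least $1/(8L)$ from $\eta(x)$. Hence
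$$
\mathbb P(f\notin I_X)\le8L\,\mathbb E|f-\eta(X)|.\tag{10}
$$

*Decoding.* From a confidence function $f$, define
$$
\hat\omega_x=\frac{|S|}\gamma\,\mathbb E\big[\mathbf 1\{X\in Q(x),\,f\in I_x\}(f-\mu_X)\big].
$$
This can be computed without knowing $\omega$. Let $M_{xx'}=\mathbb P(f(x')\in I_x)$ when $x$ and $x'$ share a cluster, and let $M_{xx'}=0$ otherwise. Then
$$
(M\omega)_x-\hat\omega_x=\frac{|S|}\gamma\,\mathbb E\big[\mathbf 1\{X\in Q(x),\,f\in I_x\}(Y-f)\big].
$$
These events are disjoint and determined by $(f,Q)$. So $\|M\omega-\hat\omega\|_1\le|S|\,\mathrm{CE}(f;Q)/\gamma$.

Each column of $M$ sums to at most one, so
$$
\|M\omega-\omega\|_1\le2\sum_x(1-M_{xx})=2|S|\,\mathbb P(f\notin I_X).
$$
Combining these bounds with (9), (10) and $\delta\le r/(256L)$ gives
$$
\frac{\|\hat\omega-\omega\|_1}{|S|}\le\frac R{16\delta}\,\mathrm{CE}(f;Q)+16L\,\mathbb E|f-\eta(X)|\le\frac{\mathrm{CE}(f;U)}{4\delta}.
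$$
A learner with expected error at most $\delta$ thus makes the left side at most $1/4$ in expectation.

*Information bound.* Flip one coordinate of $\omega$. Since $\eta\in[1/4,3/4]$, the KL divergence between the two laws of one sample is at most $64\gamma^2/(3|S|)$. By Pinsker's inequality, the two laws of the data are within total variation $\tau=\sqrt{32n\gamma^2/(3|S|)}$.

Take $\omega$ uniform. Since $|z-1|+|z+1|\ge2$ for all real $z$, each coordinate satisfies $\mathbb E|\hat\omega_x-\omega_x|\ge1-\tau$. Hence $\tau\ge3/4$, and
$$
n\ge\frac{27|S|}{512\gamma^2}\ge\frac{|S|R^2}{5000\,\delta^2}.\qquad∎
$$

**Proof of Theorem 2(b).** Apply Lemma 5 twice with $\delta=\epsilon$.

First take $r=R=256\epsilon$ and singleton clusters. We can choose $|S|\ge Kr^{-d}/A$, which gives $n^*(\epsilon)\ge cK\epsilon^{-d}$.

Next take $R=1$ and $r=(512\epsilon)^{1/(d+1)}$. In each region choose one cluster of $L=\lceil r^{-d}/A\rceil\le2r^{-d}$ points. Then $r/(256L)\ge\epsilon$, and we obtain $n^*(\epsilon)\ge cK\epsilon^{-2-d/(d+1)}$. ∎

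**Proof of the lower bound in Theorem 1.** Fix $\epsilon\le r\le R\le1$, and let $L=\lfloor r/\epsilon\rfloor$. Choose a maximal set $S_0$ whose points are more than $r$ apart and which has at most $L$ points in every ball of radius $R/3$. It is finite by total boundedness. Call a ball of radius $R/3$ *full* if it contains $L$ points of $S_0$.

By maximality, every point of $\mathcal X$ is within $r$ of $S_0$ or lies in a full ball. Take a maximal family of full balls that share no points of $S_0$. It has at most $|S_0|/L$ members, and the concentric balls of radius $R$ cover every full ball. Since $r/\epsilon\le2L$,
$$
N(r,R,r/\epsilon)\le3|S_0|.
$$

We now extract separated clusters. Put $k=\lfloor\log_2L\rfloor+1\le\ell$ and $w=R/(3k)$. Pick a remaining point of $S_0$, and let $b_i$ count the remaining points within distance $iw$ of it. Since $b_0\ge1$ and $b_k\le L<2^k$, some $i<k$ has $b_{i+1}\le2b_i$. Make the remaining points within $iw$ a cluster, remove all points within $(i+1)w$, and repeat.

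The clusters have size at most $L$ and together contain at least half of $S_0$. Their mutual distances exceed $R'=\max\{w,r\}\ge R/(3\ell)$. Lemma 5, with $R'$ and $\delta=\epsilon/256$, gives
$$
n^*(\epsilon/256)\ge c\,\ell^{-2}(R/\epsilon)^2N(r,R,r/\epsilon).
$$
Take the supremum over $r$ and $R$. ∎

### A.7 Proof of Theorem 3

*Upper bound.* Let $\beta_t$ be the grid of side $8^{-t}$. Use the parameters for Approach 2 from Appendix A.5 with $K=1$, but give batch $t$ a total of $(T+1)n_t$ labels. Since $d$ is an integer, $\kappa>0$.

By (4), each depth-$t$ cube has at most $j_t$ bins. Put $z_t=\sqrt{8^{dt}j_t/n_t}$. By (8),
$$
z_t\le C,\qquad \sum_tr_t(z_t+1/G_t)\le C8^{-T}.
$$

We use the maximal form of Bernstein's inequality (Boucheron et al., 2013, Chapter 2). For $F$ functions bounded by $1$ with second moments at most $v$, the expected maximum of their centered empirical means over $m$ samples is at most $\sqrt{2v\ln F/m}+(\ln F)/m$.

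Given the deeper batches, $\max_{Z\in\beta_t}\sigma(Z)$ is such a maximum, taken over cubes and over signs for their bin–label pairs. Here $v\le A8^{-dt}$ and $\ln F\le\ln(8^{dt}4^{j_t})\le C(T+1)j_t$. It follows that
$$
\mathbb E\max_{Z\in\beta_t}\xi(Z)\le C8^{-dt}(z_t+z_t^2+1/G_t)\le C'8^{-dt}(z_t+1/G_t).
$$

For $\beta\in\mathcal B_A$, let $\mathcal P$ consist of the maximal unsplit nodes and the split leaves. The split leaves have total mass at most $A^28^{-T}$, so
$$
\mathrm{CE}(f;\beta)\le\mathrm{CE}(f;\mathcal P)+A^28^{-T}.
$$
Each node in the sum of Lemma 2 is the root or has a split parent. There are at most $8A8^{t(d-1)}$ such nodes at depth $t$. Thus, simultaneously for all $\beta\in\mathcal B_A$,
$$
\mathrm{CE}(f;\beta)\le A^28^{-T}+88A\sum_{t=0}^T8^{t(d-1)}\max_{Z\in\beta_t}\xi(Z).
$$
The right side has expectation at most $C8^{-T}$, and we used at most $C(T+1)8^{p(d)T}$ labels. Take the least $T$ for which the error bound is at most $\epsilon$.

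*Lower bound.* Take the largest $T$ with $8^{-T}>4\epsilon$, and let $X$ be uniform. Make each depth-$T$ cube in the slab $\{x_1<8^{-T}\}$ a group, and make the rest of the space one more group. This partition $\beta$ belongs to $\mathcal B_1\subseteq\mathcal B_A$.

Give each cube in the slab an independent fair bit as its constant label, and set $Y=0$ elsewhere. Since $\beta$ determines $Y$, we have $\mathrm{CE}(f;\beta)=\mathbb E|Y-f|$.

If $n\le8^{dT}/2$, each cube in the slab is unobserved with probability at least $1/2$. On an unobserved cube the expected value of $|Y-f|$ is $1/2$. Averaged over the bits, the expected error is therefore at least $8^{-T}/4>\epsilon$. Hence $n>8^{dT}/2\ge c\epsilon^{-d}$ is necessary. ∎

## B Additional Details for Section 5

**Proof of Proposition 1.** Let $X$ be uniform on a set $S$ of at least $K(32\epsilon)^{-d}/A$ points at mutual distance at least $32\epsilon$. This fixes the learner's partition.

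First give the points independent fair bits $y_x$ as constant labels. The revealing grouping of $S$ discloses $X$ with probability $16\epsilon$. So the guarantee implies $\mathbb E|f-Y|\le1/16$, where the expectation includes the bits and the data. This has two consequences.

- Distinct points $x,x'$ in one cell receive the same prediction. Therefore $\mathbb E|f(x)-y_x|+\mathbb E|f(x')-y_{x'}|\ge1/2$. Averaging over pairs, a cell with at least two points of $S$ has mean error at least $1/4$. So at least three quarters of the points are alone in their cells.
- An unobserved point has expected error $1/2$. So each point is unobserved with probability at most $1/8$.

Now let $Y$ be a fair coin independent of $X$. The grouping with one group gives $\mathbb E|f-1/2|\le\epsilon$.

Consider a point that is alone in its cell, and let $m$ be its number of observations. By the second consequence and Markov's inequality, $1\le m\le4n/|S|$ with probability at least $5/8$. Given $m\ge1$, Khintchine's inequality gives $\mathbb E|f(x)-1/2|\ge c/\sqrt m$. Therefore $\epsilon\ge c'\sqrt{|S|/n}$, and so $n\ge c''K\epsilon^{-d-2}$. ∎
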